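# When is a dependent sample an associated point process?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X_1,X_2,\ldots$ be a strictly stationary sequence with a density. Its first $n$ terms never form an associated point process, even when the variables are associated. We determine how much the sample size must fluctuate for association to appear. The sequence is supposed regenerative, with moment conditions on the cycles and lower semicontinuous joint densities for the distinct values in a cycle. Ties are allowed. Let the size $N_n$ be independent of the data, with $(N_n-n)/\sqrt n$ asymptotically centered normal of variance $v$. We prove that the covariances of increasing $[0,1]$-valued functionals of the sample are asymptotically nonnegative, uniformly in the functionals, if and only if $v$ is at least an explicit constant $v_*$. Under a further mixing condition, a change of $N_n$ on an event of vanishing probability then makes the sample exactly associated. Among the associated sequences of this class, only independent ones attain the least possible value $v_*=1$. Unbounded multiplicities give $v_*=\infty$. For the moving minimum of $m+1$ independent variables with a common density, $v_*=2m+1$, although the limiting covariances of counts are nonnegative as soon as $v\ge m+1$.

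## 1 Introduction

Association enters nonparametric estimation in two ways. The observations may be associated random variables, in the sense of Esary, Proschan and Walkup [3], or they may be associated point processes, as in Ferrieux [5] and Jacob and Oliveira [6]. Oliveira [12] carried assumptions from the second setting to the first, in order to cover sequences with ties such as the moving minimum $X_i=\min(Z_i,\ldots,Z_{i+m})$. He also remarked, following [5, 6], that the two notions look unrelated. Indeed, a sample $\xi_n=\sum_{i\le n}\delta_{X_i}$ from a density is never associated, because the counts in a set and in its complement add up to a constant. For independent observations this obstruction disappears when $n$ is replaced by a Poisson variable. We ask whether a random size can do the same for dependent observations, and how much it has to fluctuate.

The usual examples of associated point processes come from infinite divisibility, from FKG inequalities or from Cox constructions; see Burton and Waymire [2], Evans [4] and Last, Szekli and Yogeshwaran [9]. For samples of random size, the results we know of concern independent points. Mixed Poisson sizes give association, while Last and Szekli [8] proved that ultra log-concave sizes give negative association. The other close result is the theorem of Pitt [13], that a Gaussian vector is associated exactly when its covariances are nonnegative. Together with a central limit theorem, it settles the limiting behaviour of a fixed finite family of counts. Association of the sample is a stronger requirement, as the functionals may change with $n$ and may look at individual points.

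We prove an analogue of Pitt's theorem which holds uniformly over all these functionals. It applies to stationary regenerative sequences satisfying moment conditions and a multivariate form of the decomposition assumed in [12]. For sizes with Gaussian fluctuations of order $\sqrt n$, the sample is asymptotically associated if and only if the limiting variance reaches a constant $v_*$ (Section 3). Under a mixing condition, the same constant decides whether such sizes can give exact association (Section 4).

In Section 5 we compute $v_*$. Without ties it is read off the densities of pairs, when their deviations from independence are summable. With ties the covariances of counts can give the wrong value, as the moving minimum shows. Within our class the two notions of association turn out to work against each other: dependent associated variables always need a more variable sample size than independent ones.

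The proof combines standard devices, namely regeneration, smoothing by a sparse Poisson process and a martingale expansion of the covariance. Monotonicity makes it possible to insert the Poisson process without any local limit theorem.

## 2 Definitions, assumptions and preliminaries

Let $\mathcal M$ be the set of finite sums of Dirac masses on $\mathbb R$, with its usual order and $\sigma$-field. Let $\mathcal I$ be the family of measurable increasing maps from $\mathcal M$ to $[0,1]$. For point processes $\xi$ and $\xi'$ put

$$\kappa(\xi)=\sup_{F,G\in\mathcal I}\big(-\mathrm{Cov}(F(\xi),G(\xi))\big),\qquad d(\xi,\xi')=\sup_{F\in\mathcal I}|\mathbb EF(\xi)-\mathbb EF(\xi')|.$$

Thus $\xi$ is associated if and only if $\kappa(\xi)=0$. The distance $d$ is at most the total variation distance. Since $\mathcal I$ is closed under products,

$$|\kappa(\xi)-\kappa(\xi')|\le3\,d(\xi,\xi').\tag{1}$$

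We use two facts about a Poisson process $\Pi$ with finite intensity $\nu$ (Last and Penrose [7], Theorems 20.4 and 18.6). The first is the Harris inequality: bounded increasing functionals of $\Pi$ are nonnegatively correlated. The second is that, for bounded $H$ and $D_yH(\omega)=H(\omega+\delta_y)-H(\omega)$,

$$\mathrm{Var}\,H(\Pi)=\sum_{k\ge1}\frac1{k!}\int\big(\mathbb ED_{y_1}\cdots D_{y_k}H(\Pi)\big)^2\,\nu(dy_1)\cdots\nu(dy_k).\tag{2}$$

Throughout, $X_1,X_2,\ldots$ is strictly stationary and $\xi_k=\sum_{i=1}^k\delta_{X_i}$, empty sums being zero. Our assumptions are the following.

**(R)**

- There are random integers $0\le T_0<T_1<\cdots$ such that the *cycles* $(X_{T_{j-1}+1},\ldots,X_{T_j})$, $j\ge1$, are independent, identically distributed, and independent of $(T_0,X_1,\ldots,X_{T_0})$;
- $\mathbb ET_0^2<\infty$ and $\mathbb EL^4<\infty$, where $L=T_1-T_0$.

**(C)**

- List the distinct values of a cycle in order of first appearance. For all $k$ and $r_1,\ldots,r_k$, the law of this list, restricted to the event that it has $k$ terms with multiplicities $r_1,\ldots,r_k$, has a lower semicontinuous density on $\mathbb R^k$.

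**(N)**

- The nonnegative integer variables $N_n$ are independent of the sequence and of its cycles;
- $(N_n-n)/\sqrt n$ converges in distribution to a centered normal law with variance $v\in[0,\infty)$.

Like condition (D) of [12], condition **(C)** allows ties and no other singularity. Any almost everywhere continuous density has a lower semicontinuous version.

To keep track of ties, let $R_i=\#\{j\le i:X_j=X_i\}$ and $Y_i=(X_i,R_i)$, with values in $\mathbb S=\mathbb R\times\{1,2,\ldots\}$. For $A\subset\mathbb S$,

$$\sum_{i\le k}\mathbf 1_A(Y_i)=\#\{(x,r)\in A:\ \xi_k(\{x\})\ge r\}\tag{3}$$

is an increasing functional of $\xi_k$. Put $\zeta=\sum_{T_0<i\le T_1}\delta_{Y_i}$, $\mu=\mathbb EL$ and $\pi=\mathbb E\zeta/\mu$. Define a finite signed measure on $\mathbb S^2$ by

$$\sigma=\frac1\mu\,\mathbb E\big[(\zeta-L\pi)\otimes(\zeta-L\pi)\big].$$

The *critical variance* is

$$v_*=\min\{v\ge0:\ \sigma+v\,\pi\otimes\pi\text{ is a nonnegative measure}\},$$

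with $v_*=\infty$ if the set is empty. With $\alpha=\mathbb E\zeta$, $\alpha_1=\mathbb E(L\zeta)$ and $\alpha_2=\mathbb E(\zeta\otimes\zeta)$, we have

$$\mu(\sigma+v\,\pi\otimes\pi)=\alpha_2-\frac{\alpha\otimes\alpha_1+\alpha_1\otimes\alpha}{\mu}+\Big(\frac{\mathbb EL^2}{\mu^2}+\frac v\mu\Big)\alpha\otimes\alpha.\tag{4}$$

Let $\Delta\subset\mathbb S^2$ be the set where the two real coordinates agree. The products in (4) give no mass to $\Delta$, so $\sigma=\alpha_2/\mu\ge0$ there.

**LEMMA 2.1.** *Assume **(R)** and **(C)**, and let $u,w$ be bounded and measurable on $\mathbb S$. Then $n^{-1}\sum_{i\le n}u(Y_i)\to\pi(u)$ in $L^2$, and*

$$\frac1n\mathrm{Cov}\Big(\sum_{i\le n}u(Y_i),\sum_{i\le n}w(Y_i)\Big)\longrightarrow\sigma(u\otimes w).$$

*Under **(N)**, the variables $n^{-1/2}\big(\sum_{i\le N_n}u(Y_i)-n\pi(u)\big)$ are jointly asymptotically centered normal, with covariances $(\sigma+v\,\pi\otimes\pi)(u\otimes w)$.*

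*Proof.* Almost surely a cycle shares no value with the rest of the sequence. Hence the sums $U_j$ of $u(Y_i)-\pi(u)$ over the successive cycles are independent, identically distributed and centered. Let $J=\min\{j:T_j\ge n\}$. Then $\sum_{i\le n}(u(Y_i)-\pi(u))$ differs from $\sum_{j\le J}U_j$ by at most

$$2\|u\|_\infty\Big(T_0+\max_{j\le n}(T_j-T_{j-1})\Big),$$

which is $o(\sqrt n)$ in $L^2$. Since $J$ is a stopping time, replacing it by $\lfloor n/\mu\rfloor$ gives a mean square error $\mathbb EU_1^2\,\mathbb E|J-\lfloor n/\mu\rfloor|=o(n)$. This yields the first two statements and a central limit theorem for fixed sizes. The last statement follows by conditioning on $N_n$. □

**LEMMA 2.2.** *Assume **(R)** and **(C)**. If with positive probability some value occurs at least $r$ times in a cycle, then $v_*\ge r$. In particular $v_*\ge1$.*

*Proof.* Let $A=\mathbb R\times\{r\}$, so that $\pi(A)>0$. We have $\sigma(A\times\mathbb S)=0$, because $\zeta(\mathbb S)=L$. On the other hand $\sigma((A\times\mathbb S)\cap\Delta)\ge r\pi(A)$. So $\sigma+v\,\pi\otimes\pi$ gives mass at most $(v-r)\pi(A)$ to $(A\times\mathbb S)\setminus\Delta$. □

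The next lemma allows us to discard the initial segment and to let the size depend slightly on the data. Write $\xi^0_k=\sum_{i=1}^k\delta_{X_{T_0+i}}$.

**LEMMA 2.3.** *Assume **(R)** and **(N)**, with $v>0$. For any nonnegative integer random variables $N_n'$ and any $\rho>0$,*

$$\limsup_n d(\xi_{N_n},\xi^0_{N_n'})\le\frac{\rho}{\sqrt v}+\limsup_n\mathbb P(|N_n'-N_n|>\rho\sqrt n).$$

*Proof.* For $F\in\mathcal I$, the map $j\mapsto\mathbb EF(\xi^0_j)$ is increasing with values in $[0,1]$. So adding a constant $\pm k$ to $N_n$ changes $\mathbb EF(\xi^0_{N_n})$ by at most $c_n(k)=\sup_j\mathbb P(j<N_n\le j+k)$. The same holds for $\xi$. For $k=\lfloor\rho\sqrt n\rfloor$, condition **(N)** gives $\limsup c_n(k)\le\rho/\sqrt v$. As $\xi^0_{N_n-k}\le\xi^0_{N'_n}\le\xi^0_{N_n+k}$ when $|N_n'-N_n|\le k$, the stated bound holds for $d(\xi^0_{N_n},\xi^0_{N_n'})$.

Now fix $k$. On $\{T_0\le k\}$ we have $\xi^0_{N_n}\le\xi_{N_n+k}$ and $\xi_{N_n+k}-\xi_k\le\xi^0_{N_n+k}$. By stationarity, $\xi_{N_n+k}-\xi_k$ has the law of $\xi_{N_n}$. Therefore $d(\xi_{N_n},\xi^0_{N_n})\le c_n(k)+\mathbb P(T_0>k)$. Let $n\to\infty$ and then $k\to\infty$. □

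## 3 Asymptotic association of the sample

**THEOREM 3.1.** *Assume **(R)**, **(C)** and **(N)**. If $v<v_*$, then $\liminf_n\kappa(\xi_{N_n})>0$. If $v\ge v_*$, then $\kappa(\xi_{N_n})\to0$.*

*Proof.* If $v<v_*$, the measure $\sigma+v\,\pi\otimes\pi$ gives negative mass to some rectangle $A\times A'$. By Lemma 2.1, the functionals (3) attached to $A$ and $A'$ are asymptotically normal with negative correlation. The events that they exceed $n\pi(A)$ and $n\pi(A')$ are increasing, and their covariance has a negative limit.

Suppose now $v\ge v_*$, so that $v\ge1$. We reduce the problem to finitely many types of points. Fix a large integer $b$, and let $q$ be one of the densities in **(C)**. If $r_1+\cdots+r_k\le b$, define $q_b$ on each dyadic cube of side $2^{-b}$ in $[-b,b)^k$ as the infimum of $q$ over that cube. In all other cases put $q_b=0$. Lower semicontinuity gives $q_b\uparrow q$. Independently for each cycle, declare it *regular* with probability $q_b/q$, evaluated at its values. Then

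$$\theta_b=\mathbb E(L^2;\ \text{the cycle is not regular})\longrightarrow0\qquad(b\to\infty).$$

A *cluster* is a value $x$ together with its multiplicity $r$, and we identify it with $r\delta_x$. Its *type* is $a=(I,r)$, where $I$ is the dyadic interval of length $2^{-b}$ containing $x$. Given that a cycle is regular and given the types of its clusters, their positions are independent and uniform on the corresponding intervals.

For a regular cycle let $c_a$ be the number of clusters of type $a$, and let $L'=L$. For any other cycle let $c_a=L'=0$. Put $\lambda_a=\mathbb Ec_a$ and keep only the finitely many types with $\lambda_a>0$. Define

$$\tau=\frac n\mu,\qquad \Sigma=\mathbb E\Big[\Big(c-\frac{L'}\mu\lambda\Big)\Big(c-\frac{L'}\mu\lambda\Big)^{T}\Big]+\frac v\mu\lambda\lambda^T.\tag{5}$$

For an integer vector $V$, possibly random, let $\beta(V)$ be the point process with $\max(V_a,0)$ clusters of each type $a$, placed independently and uniformly given $V$.

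Lemma 3.2 compares the sample with a process $\beta(V_n)$, and Lemmas 3.3 and 3.4 show that the latter is nearly associated. Together they give $\limsup_n\kappa(\xi_{N_n})\le e_b+\varepsilon_b/4$, where $e_b$ and $\varepsilon_b$ tend to zero. Letting $b\to\infty$ completes the proof. □

In the three lemmas we assume **(R)**, **(C)**, **(N)** and $v\ge v_*$.

**LEMMA 3.2.** *There are numbers $e_b\to0$ and, for each large $b$, random integer vectors $V_n$ such that $(V_n-\tau\lambda)/\sqrt\tau$ converges in distribution to $\mathcal N(0,\Sigma)$ and*

$$\limsup_n\kappa(\xi_{N_n})\le\limsup_n\kappa(\beta(V_n))+e_b.$$

*Proof.* Let the cycles arrive at the times of an independent Poisson process of rate one. The regular cycles and the others then form independent marked Poisson processes. Up to time $s$, let $V(s)$ be the vector of type counts of the regular cycles and $\Lambda'(s)$ their total length. Let $\chi(s)$ be the point process formed by the other cycles and $\Lambda''(s)$ their total length. A bar denotes centering. Set

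$$S=\Big(\tau+\frac{N_n-n-\overline{\Lambda'}(\tau)}{\mu}\Big)^+,\qquad V_n=V(S),\qquad N_n'=\Lambda'(S)+\Lambda''(S).$$

The variables $(S-\tau)/\sqrt n$ are tight. By Kolmogorov's maximal inequality, the increments of $\overline V$, $\overline{\Lambda'}$ and $\overline{\Lambda''}$ between $\tau$ and $S$ are therefore $o_P(\sqrt n)$. It follows that

$$V_n-\tau\lambda=\overline V(\tau)+\frac{N_n-n-\overline{\Lambda'}(\tau)}\mu\,\lambda+o_P(\sqrt n),\qquad N_n'-N_n=\overline{\Lambda''}(\tau)+o_P(\sqrt n).$$

The first relation, **(N)** and the central limit theorem for compound Poisson processes give the limit $\mathcal N(0,\Sigma)$. In the second, $\mathrm{Var}\,\Lambda''(\tau)\le n\theta_b$. So Lemma 2.3 and Chebyshev's inequality show that $\limsup_nd(\xi_{N_n},\xi^0_{N_n'})$ tends to zero as $b\to\infty$.

The time $S$ depends only on $N_n$ and on the arrival times and types of the regular cycles. Hence $\xi^0_{N_n'}=\beta(V_n)+\chi(S)$, with $\chi(\cdot)$ independent of $(S,\beta(V_n))$. Poisson laws with means $s$ and $s'$ are within $|\sqrt s-\sqrt{s'}|$ in total variation, and nonregular cycles arrive at rate at most $\theta_b$. Replacing $\chi(S)$ by $\chi(\tau)$ thus costs at most

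$$\mathbb E\min\big(1,\sqrt{\theta_b}\,|S-\tau|/\sqrt\tau\big)$$

in total variation. The upper limit of this quantity is at most $\sqrt{\theta_b}\,(\sqrt{v\mu}+\sqrt{\mathbb EL^2})$.

Finally, $\chi(\tau)$ is associated by the Harris inequality. Conditioning on $\beta(V_n)$ gives $\kappa(\beta(V_n)+\chi(\tau))\le\kappa(\beta(V_n))$, and (1) concludes the proof. □

Call a function $U(x,r)$ of a cluster *admissible* if it is measurable, bounded, nonnegative and nondecreasing in $r$. Let $U_a$ and $\mathrm{Cov}_a$ denote the mean and the covariance for a uniform cluster of type $a$. Put

$$B(U,W)=\sum_{a,a'}\Sigma_{aa'}U_aW_{a'}+\sum_a\lambda_a\mathrm{Cov}_a(U,W).$$

**LEMMA 3.3.** *There are nonnegative numbers $\varepsilon_b\to0$ such that, for large $b$ and all admissible $U,W$,*

$$B(U,W)\ge-\frac{\varepsilon_b}2\big(B(U,U)+B(W,W)\big).$$

*Proof.* Let $u(x,r)=U(x,r)-U(x,r-1)\ge0$, with $U(x,0)=0$, and define $w$ likewise. Let $\zeta'$ be $\zeta$ for a regular cycle and zero otherwise. For a regular cycle, $\zeta'(u)$ is the sum of $U$ over its clusters. Define $\alpha',\alpha_1',\alpha_2'$ from $\zeta'$ as in Section 2. Conditioning on the types gives

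$$B(U,W)=\mathbb E\Big[\Big(\zeta'(u)-\frac{L'}\mu\alpha'(u)\Big)\Big(\zeta'(w)-\frac{L'}\mu\alpha'(w)\Big)\Big]+\frac v\mu\alpha'(u)\alpha'(w)=\Gamma(u\otimes w),$$

where $\Gamma$ is the right side of (4) with $\alpha',\alpha_1',\alpha_2',L'$ in place of $\alpha,\alpha_1,\alpha_2,L$.

Since $\theta_b\to0$, the measure $\Gamma$ converges in total variation to the measure (4), which is nonnegative. So the mass of its negative part $\Gamma^-$ tends to zero. Also $\Gamma^-\le(\alpha'\otimes\alpha_1'+\alpha_1'\otimes\alpha')/\mu$. Thus $\Gamma^-$ has a density $\gamma$ with respect to $\alpha'\otimes\alpha'$, and

$$\gamma(y,y')\le\frac{l(y)+l(y')}\mu,\qquad l=\frac{d\alpha_1'}{d\alpha'}.$$

Jensen's inequality gives $\int l^3d\alpha'\le\mathbb EL^4$, so $\int\gamma^3$ is bounded in $b$. From $(\int\gamma^2)^2\le\int\gamma\int\gamma^3$ we obtain $g_b=(\int\gamma^2)^{1/2}\to0$.

With norms in $L^2(\alpha')$, it follows that $B(U,W)\ge-g_b\|u\|\|w\|$. On the set $\{y=y'\}$ the measure $\Gamma$ is the image of $\alpha'$, whence $B(U,U)\ge(1-g_b)\|u\|^2$. Take $\varepsilon_b=g_b/(1-g_b)$. □

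**LEMMA 3.4.** *For each large $b$, $\limsup_n\kappa(\beta(V_n))\le\varepsilon_b/4$.*

*Proof.* We first show that only the limit law of $V_n$ matters. Suppose $Z_n$ converges in distribution to $Z\sim\mathcal N(0,\Sigma)$, and let $\rho>0$. All coordinates of $\lambda$ are positive, so for large $n$ there is a coupling in which $Z-\rho\lambda\le Z_n\le Z+\rho\lambda$ with probability at least $1-\rho$. By (5), $Z$ has an independent nondegenerate normal component along $\lambda$. Hence $Z\pm\rho\lambda$ is within $O(\rho)$ of $Z$ in total variation. It follows that $\mathbb E\Phi(Z_n)-\mathbb E\Phi(Z)\to0$ uniformly over measurable increasing $\Phi$ with values in $[0,1]$.

Apply this to $\Phi(z)=\mathbb EF(\beta(\lfloor\tau\lambda+\sqrt\tau z\rfloor))$, with $F\in\mathcal I$. We get $d(\beta(V_n),\beta(V_n^*))\to0$ for any integer vectors $V_n^*$ such that $(V_n^*-\tau\lambda)/\sqrt\tau$ also tends to $\mathcal N(0,\Sigma)$.

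We now choose $V_n^*$. Let

$$h=\tau^{3/4},\qquad K=\lfloor\tau/\log\tau\rfloor,\qquad\ell=(\tau-h)/K\sim\log\tau.$$

Let $z$ be a bounded centered random vector with covariance $\Sigma$. Form $M$ by rounding the coordinates of $\ell\lambda+\sqrt\ell\,z$ to neighbouring integers, independently and without bias. For large $n$ the coordinates of $M$ are nonnegative and $O(\ell)$. Its mean is $\ell\lambda$, and its covariance is $\ell\Sigma$ plus a diagonal matrix with entries in $[0,1/4]$.

Let $V_n^*$ be the sum of $K$ independent copies of $M$ and of an independent vector of independent Poisson variables with means $h\lambda_a$. It has the required limit by Lindeberg's theorem. In distribution,

$$\beta(V_n^*)=\eta_1+\cdots+\eta_K+\Pi,$$

with independent terms. Here the $\eta_k$ are copies of $\eta=\beta(M)$, and $\Pi$ is a Poisson process of clusters with intensity $h\nu$, where $\nu$ spreads mass $\lambda_a$ uniformly over type $a$.

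Write $\eta[U]$ for the sum of $U$ over the clusters of $\eta$. For admissible $U,W$, conditioning on $M$ gives $\mathrm{Cov}(\eta[U],\eta[W])\ge\ell B(U,W)$. By Lemma 3.3,

$$\mathrm{Cov}(\eta[U],\eta[W])\ge-\frac{\varepsilon_b}2\big(\mathrm{Var}\,\eta[U]+\mathrm{Var}\,\eta[W]\big).\tag{6}$$

Take $F\in\mathcal I$ and put $F_k(\omega)=\mathbb EF(\omega+\eta_{k+1}+\cdots+\eta_K+\Pi)$. Let $D_y$ now denote the difference produced by adding the cluster $y$. By (2), for every $\omega\in\mathcal M$,

$$\int(D_yF_k(\omega))^2\nu(dy)\le\frac1h,\qquad\iint(D_yD_{y'}F_k(\omega))^2\nu(dy)\nu(dy')\le\frac2{h^2}.\tag{7}$$

The function $U(y)=D_yF_k(\omega)$ is admissible. If $y_1,y_2,\ldots$ are the clusters of $\eta$, telescoping twice gives

$$F_k(\omega+\eta)=F_k(\omega)+\eta[U]+\sum_{j<i}D_{y_i}D_{y_j}F_k(\omega+y_1+\cdots+y_{j-1}).$$

Given $M$, there are $O(\ell)$ clusters. They are independent, and their laws are bounded by a constant multiple of $\nu$. So (7) shows that $\eta[U]$ has $L^2$ norm $O(\ell h^{-1/2})$ and that the last sum has $L^2$ norm $O(\ell^2h^{-1})$. The constants do not depend on $F$, $k$ or $\omega$. Treating $G\in\mathcal I$ in the same way and using (6), we obtain

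$$\mathrm{Cov}\big(F_k(\omega+\eta),G_k(\omega+\eta)\big)\ge-\frac{\varepsilon_b}2\big(\mathrm{Var}\,F_k(\omega+\eta)+\mathrm{Var}\,G_k(\omega+\eta)\big)-O(\ell^3h^{-3/2}).\tag{8}$$

Reveal $\eta_1,\ldots,\eta_K,\Pi$ in this order. The covariance of $F(\beta(V_n^*))$ and $G(\beta(V_n^*))$ is the sum of the expected conditional covariances of their martingale increments. The last of these is nonnegative by the Harris inequality. The others satisfy (8), with $\omega=\eta_1+\cdots+\eta_{k-1}$. For each of $F$ and $G$, the expected conditional variances add up to at most $1/4$. Hence

$$\kappa(\beta(V_n^*))\le\frac{\varepsilon_b}4+O(K\ell^3h^{-3/2})=\frac{\varepsilon_b}4+O(\tau^{-1/8}\log^2\tau),$$

and the lemma follows from (1). □

Note that **(C)** cannot be replaced by regularity of the pairs alone. Concatenate independent triples $(U,U',U+U'\bmod1)$, with $U,U'$ independent and uniform, and shift the origin at random to obtain stationarity. The variables are pairwise independent, **(R)** holds and $v_*=1$. Now count the triples of distinct atoms with $x+y=z\bmod1$ and $z\in A$. This functional is increasing and almost surely counts only the original triples. For $A=[0,1/2)$ and its complement, the limiting covariance is $(v-3)/36$. So asymptotic association fails for every $v<3$.

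## 4 Exact association of the sample

Theorem 3.1 allows small negative covariances. We remove them by giving a little probability to the empty sample and to very large samples. This uses one more assumption, known as lower $\psi$-mixing or $\psi'$-mixing (see Bradley [1]).

**(M)**

- For each $\varepsilon>0$ there is an integer $s$ such that $\mathbb P(E\cap E')\ge(1-\varepsilon)\mathbb P(E)\mathbb P(E')$ for all $j$, all events $E$ determined by $X_1,\ldots,X_j$, and all events $E'$ determined by $X_{j+s+1},X_{j+s+2},\ldots$

Every $m$-dependent sequence satisfies **(M)**. In this section all sizes are independent of the sequence. We write $P_N$ for the law of $\xi_N$, and $A,B$ for increasing measurable subsets of $\mathcal M$. It suffices to check association on such sets.

**LEMMA 4.1.** *Assume **(M)**, and let $\varepsilon\in(0,1)$ and $n_0\ge1$. There is a geometric variable $Q$ such that, for all $A$ and $B$,*

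$$P_Q(A\cap B)\ge(1-\varepsilon)P_Q(A)P_Q(B),\qquad P_Q(A)\ge\min\big(1-\varepsilon,\ P_{n_0}(A)/\varepsilon\big).\tag{9}$$

*Proof.* Let $\mathbb P(Q\ge j)=z^j$, and let $s$ correspond to $\varepsilon/2$ in **(M)**. With $t_A=\min\{j:\xi_j\in A\}$, we have $P_Q(A)=\sum_j\mathbb P(t_A=j)z^j$.

Consider the event that $t_A=j$ and that the sample started at $X_{j+s+1}$ first belongs to $B$ after $k$ observations. These events are disjoint as $(j,k)$ varies. Each implies $\xi_{j+s+k}\in A\cap B$ and has probability at least $(1-\varepsilon/2)\mathbb P(t_A=j)\mathbb P(t_B=k)$. Hence $P_Q(A\cap B)\ge(1-\varepsilon/2)z^sP_Q(A)P_Q(B)$, which gives the first inequality for $z$ close to one.

Next let $p=P_{n_0}(A)$, and take $J$ blocks of $n_0$ observations separated by gaps of length $s$. By **(M)**, the probability that no block forms a sample in $A$ is at most $(1-p/2)^J$. So

$$P_Q(A)\ge z^{J(n_0+s)}(1-e^{-Jp/2}).$$

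The right side is concave and increasing in $p$, and vanishes at zero. Choose $J$ large and then $z$ close to one, so that it is at least $1-\varepsilon$ at $p=\varepsilon(1-\varepsilon)$. The second inequality follows. □

For independent observations the first computation needs no gap and has no loss. It then shows that $\xi_N$ is associated whenever $\mathbb P(N\ge j+k)\ge\mathbb P(N\ge j)\mathbb P(N\ge k)$ for all $j,k$.

**LEMMA 4.2.** *Assume **(M)**. Let $N$ be bounded, $0<\rho<1/4$ and $\kappa(\xi_N)\le\rho^2/2$. There is a geometric variable $Q$ such that $P^*=\rho P_0+(1-2\rho)P_N+\rho P_Q$ is the law of an associated point process.*

*Proof.* Apply Lemma 4.1 with $\varepsilon=\rho^2/10$ and with $n_0$ a bound for $N$. We may suppose that neither $A$ nor $B$ contains the zero measure. Write $a=P_N(A)$ and $a'=P_Q(A)$, and define $b,b'$ from $B$ in the same way. By (9), either $a\le\varepsilon a'$ or $a'\ge1-\varepsilon$. The same alternative holds for $B$, and in both cases $b\le b'/(1-\varepsilon)$.

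If $a\le\varepsilon a'$, then

$$P^*(A)P^*(B)\le\frac{(\rho+\varepsilon)(1-\rho)}{1-\varepsilon}\,a'b'\le\rho(1-\varepsilon)a'b'\le P^*(A\cap B).$$

The middle inequality follows from $\varepsilon(1+2\rho)\le\rho^2$. The case $b\le\varepsilon b'$ is symmetric.

There remains the case $a',b'\ge1-\varepsilon$. Condition on the component of the mixture. The conditional covariances of the two indicators are at least $0$, $-\rho^2/2$ and $-\varepsilon$, respectively. The covariance of the conditional means is

$$\rho^2a'b'+\rho(1-2\rho)\big(ab+(a'-a)(b'-b)\big)\ge\rho^2-3\varepsilon,$$

since $a'-a$ and $b'-b$ lie in $[-\varepsilon,1]$. The total covariance is at least $\rho^2/2-4\varepsilon>0$. □

Combining these lemmas with Theorem 3.1 gives the exact result.

**THEOREM 4.3.** *Assume **(R)**, **(C)** and **(M)**, and let $v\in[0,\infty)$. There are sizes $N_n^*$ satisfying **(N)** such that every $\xi_{N_n^*}$ is associated if and only if $v\ge v_*$. In that case, given any sizes $N_n$ satisfying **(N)**, they may be chosen so that $\mathbb P(N_n^*\ne N_n)\to0$.*

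*Proof.* Necessity is contained in Theorem 3.1. If $v\ge v_*$, the bounded sizes $\widetilde N_n=\min(N_n,2n)$ satisfy **(N)**, so

$$\rho_n=\sqrt{2\kappa(\xi_{\widetilde N_n})}+1/n\longrightarrow0.$$

When $\rho_n<1/4$, let $N_n^*$ be the mixture of $0$, $\widetilde N_n$ and $Q$ given by Lemma 4.2. For the finitely many other $n$, take $N_n^*=0$. □

The sizes $N_n^*$ have moments of all orders, but **(N)** concerns only their limit in distribution. We do not claim that their means and variances are asymptotic to $n$ and $vn$.

## 5 The critical variance

We begin with the relation between $v_*$, the densities of pairs and association of the variables.

**THEOREM 5.1.** *Assume **(R)** and **(C)**, and let $f$ be the density of $X_1$.*

*(a) If each pair $(X_1,X_{1+j})$, $j\ge1$, has a density $g_j$, and $\sum_j\iint|g_j-f\otimes f|<\infty$, then*

$$v_*=1+\operatorname*{ess\,sup}_{f(x)f(y)>0}\ \sum_{j\ge1}\Big(2-\frac{g_j(x,y)+g_j(y,x)}{f(x)f(y)}\Big).$$

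*(b) If the variables are associated, then $v_*=1$ if they are independent, and $v_*>1$ otherwise.*

*Proof.* In (a) there are no ties, so $Y_i=(X_i,1)$. By Lemma 2.1, the density of $\sigma$ outside $\Delta$ is

$$-f(x)f(y)+\sum_{j\ge1}\big(g_j(x,y)+g_j(y,x)-2f(x)f(y)\big).$$

As $\sigma\ge0$ on $\Delta$, the formula follows. It gives $v_*=1$ for independent variables.

For (b), suppose $v_*=1$. By Lemma 2.2 there are no ties. The nonnegative measure $\sigma+\pi\otimes\pi$ has total mass one and gives mass one to $\Delta$, so it vanishes elsewhere. Hence $\sigma(u\otimes u)=\mathrm{Var}\,u(X_1)$ for bounded $u$. Take $u$ strictly increasing. Then $\sigma(u\otimes u)$ also equals $\mathrm{Var}\,u(X_1)+2\sum_{j\ge1}\mathrm{Cov}(u(X_1),u(X_{1+j}))$, and all the covariances are nonnegative. They must therefore vanish. Uncorrelated associated variables are independent (Newman [10]). □

For example, consider a stationary Markov chain with transition density $p(x,y)\ge cf(y)$, where $c>0$ and $p,f$ are almost everywhere continuous. At each step it may be restarted from $f$ with probability $c$, as in Nummelin [11]. This gives **(R)**, **(C)**, **(M)** and the summability in (a). For the associated chain with $p(x,y)=1+\theta(2x-1)(2y-1)$ on $[0,1]^2$, where $0\le\theta<1$, we have $g_j=1+3(\theta/3)^j(2x-1)(2y-1)$. Therefore $v_*=1+6\theta/(3-\theta)$.

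Ties can have a much stronger effect. Let $X_{i+1}$ repeat $X_i$ with a fixed probability in $(0,1)$, and otherwise be drawn afresh from a bounded continuous density. This chain is stochastically monotone, hence associated. It satisfies conditions (D) and (A) of [12], as well as **(R)**, **(C)** and **(M)**. Its multiplicities are unbounded, so $v_*=\infty$ by Lemma 2.2.

We finish with the example that motivated the diagonal term in [12].

**THEOREM 5.2.** *Let $X_i=\min(Z_i,\ldots,Z_{i+m})$, where the $Z_i$ are independent and uniform on $(0,1)$. Then **(R)**, **(C)** and **(M)** hold, and*

$$v_*=2m+1.$$

*Under **(N)**, the Gaussian limits of the normalized counts $\xi_{N_n}(A)$, $A\subset\mathbb R$ Borel, are all nonnegatively correlated if and only if $v\ge m+1$.*

*Proof.* Condition **(M)** follows from $m$-dependence. Let $T_0<T_1<\cdots$ be the indices $i$ with $Z_i\le1/2<\min(Z_{i+1},\ldots,Z_{i+m+1})$. This pattern cannot overlap itself. So these indices cut $(Z_i)$ into independent segments, identically distributed after the first, whose lengths have exponential tails. The minimum of a window starting in a segment is attained in that segment, which gives **(R)**.

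Fix the length of a segment, the order of its terms and the set of terms exceeding $1/2$. The distinct minima then form a fixed subvector of a vector which is uniform on a convex polytope. Their density is continuous inside a polytope and may be taken to vanish elsewhere. A countable mixture of such densities is lower semicontinuous, so **(C)** holds.

Each value occupies a single run, of length at most $m+1$. For $i\ge r$, the event $R_i\ge r$ says that the minimum of the $Z$'s over a certain interval $I$ of $m+r$ indices has $k$ indices of $I$ to its left, for some $k$ with $r-1\le k\le m$. So, on $\{R\ge r\}$, the measure $\pi$ has density

$$H_r(x)=(m+2-r)(1-x)^{m+r-1},\qquad1\le r\le m+2.$$

On $\{R=r\}$, for $r\le m+1$, it has the positive density $f_r=H_r-H_{r+1}$.

We compute $\sigma$ at $x<y$ by Lemma 2.1. Fix $I$ and the position of its minimum $x$. Let an interval $J$ of $m+s$ indices, with minimum $y$ in a prescribed position, range over all translates. Consider the ratio of the joint density of these two configurations to the product of their densities. It is zero for the $m+s$ translates that contain the position of $x$. For every other translate it is $(1-x)^{-|I\cap J|}$. If $I$ has $k$ indices on one side of its minimum, the translates that meet $I$ only on that side have overlaps $1,\ldots,k$, since $k\le m<|J|$.

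Summing over translates and positions, the density of $\sigma$ on $\{R\ge r\}\times\{R\ge s\}$ at $x<y$ is

$$H_s(y)\big(\Phi_r(x)-(m+s)H_r(x)\big),\tag{10}$$

where

$$\Phi_r(x)=2(1-x)^{m+r-1}\sum_{k=r-1}^m\ \sum_{l=1}^k\big((1-x)^{-l}-1\big).$$

Formula (10) remains valid when $r$ or $s$ equals $m+2$, as it then vanishes. Taking differences in $r$ and $s$, we find, for $1\le r,s\le m+1$,

$$-\frac{d\sigma}{d(\pi\otimes\pi)}\big((x,r),(y,s)\big)=m+s-\frac{H_{s+1}(y)}{f_s(y)}-\frac{\Phi_r(x)-\Phi_{r+1}(x)}{f_r(x)}.$$

Both fractions on the right are nonnegative, so this expression is at most $2m+1$. For $s=m+1$ the first fraction vanishes, and the second tends to zero as $x\to0$. Since $\sigma$ is symmetric and nonnegative on $\Delta$, we conclude that $v_*=2m+1$.

Ordinary counts correspond to $r=s=1$ in (10). Their limiting covariances are therefore all nonnegative exactly when $v\ge\sup_x\big(m+1-\Phi_1(x)/H_1(x)\big)=m+1$. □

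The same thresholds hold for any continuous law of the $Z_i$, because transporting the points by the distribution function, or by its inverse, is an increasing map of $\mathcal M$. For $m+1\le v<2m+1$, every fixed vector of counts has an associated Gaussian limit by Pitt's theorem, while the sample stays a positive distance from every associated point process.

## References

[1] Bradley, R. C., Basic properties of strong mixing conditions. A survey and some open questions, Probab. Surveys 2 (2005), 107-144.

[2] Burton, R. and Waymire, E., Scaling limits for associated random measures, Ann. Probab. 13 (1985), 1267-1278.

[3] Esary, J. D., Proschan, F. and Walkup, D. W., Association of random variables, with applications, Ann. Math. Statist. 38 (1967), 1466-1474.

[4] Evans, S. N., Association and random measures, Probab. Theory Related Fields 86 (1990), 1-19.

[5] Ferrieux, D., Estimation à noyau de densités moyennes de mesures aléatoires associées, C. R. Acad. Sci. Paris Sér. I 326 (1998), 1131-1134.

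[6] Jacob, P. and Oliveira, P. E., Histograms and associated point processes, Statist. Inference Stoch. Process. 2 (1999), 227-251.

[7] Last, G. and Penrose, M., Lectures on the Poisson Process, Cambridge University Press, 2017.

[8] Last, G. and Szekli, R., On negative association of some finite point processes on general state spaces, J. Appl. Probab. 56 (2019), 139-152.

[9] Last, G., Szekli, R. and Yogeshwaran, D., Some remarks on associated random fields, random measures and point processes, ALEA Lat. Am. J. Probab. Math. Stat. 17 (2020), 355-374.

[10] Newman, C. M., Asymptotic independence and limit theorems for positively and negatively dependent random variables, in Inequalities in Statistics and Probability, IMS Lecture Notes Monogr. Ser. 5 (1984), 127-140.

[11] Nummelin, E., A splitting technique for Harris recurrent Markov chains, Z. Wahrsch. Verw. Gebiete 43 (1978), 309-318.

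[12] Oliveira, P. E., Density estimation for associated sampling: a point process influenced approach, J. Nonparametr. Statist. 14 (2002), 495-509.

[13] Pitt, L. D., Positively correlated normal variables are associated, Ann. Probab. 10 (1982), 496-499.
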